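# Variation with respect to ellipsoids of ramp sigmoids on convex bodies

Claude

*Autonomous unpublished manuscript*

## Abstract

The error bounds of Cheang and Barron, and of Cheang, for two-hidden-layer networks are proportional to the variation of the target function with respect to ellipsoids. We determine how large this variation can be for the indicator of a smooth, positively curved convex body in $\mathbb R^d$, softened by a ramp sigmoid of slope $v$. In dimensions $2$, $3$ and $4$ it is at most a constant times $v^{1/4}$, $v^{7/12}$ and $v^{15/16}$, and each order is attained. From dimension $5$ on it is infinite for a generic body, even if all quadrics may be used. The slowest possible growth for a body other than an ellipsoid is $v^{1/5}$ in the plane and $v^{1/3}$ in every higher dimension.

## 1. Introduction

This paper concerns functions on an open ball $\mathcal S\subset\mathbb R^d$, $d\ge2$, centered at the origin, and the cost of writing them as superpositions of ellipsoids. The variation $V(f)$ is the infimum of the numbers $V$ for which $f/V$ lies in the $L_2(\mathcal S)$-closed convex hull of the functions $\pm\mathbb 1_E$, where $E$ is an ellipsoid. It is subadditive and lower semicontinuous, and every bounded linear functional $\Lambda$ satisfies

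$$|\Lambda f|\le V(f)\sup_E|\Lambda \mathbb 1_E|. \tag{1}$$

Cheang [4], following Cheang and Barron [5], considers two-hidden-layer networks activated by the ramp sigmoid $\phi_v(t)=\min\{1,\max\{0,vt\}\}$. His error bound is a constant times $V(f)(T_1^{-1/2}+dT_2^{-1/4})$, where $T_1$ and $T_2$ count outer and inner nodes. To use it one must know $V(f)$.

Let $\mathcal K$ be the space of convex bodies $K\subset\mathcal S$ that have the origin in their interior and a $C^\infty$ boundary of positive curvature, with the $C^\infty$ topology. Let $\|\cdot\|_K$ be the gauge of $K$, and put

$$\rho(x)=1-\|x\|_K,\qquad F_{K,v}(x)=\phi_v(\rho(x)),\qquad v\ge2. \tag{2}$$

This function is an average of indicators of dilates of $K$. If $K$ is an ellipsoid, its variation is therefore $1$ for every slope. We ask what happens when $K$ is not an ellipsoid, and obtain the following orders for $V(F_{K,v})$. All of them are attained.

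| Dimension | Slowest growth | Fastest growth |
|---|---|---|
| $2$ | $v^{1/5}$ | $v^{1/4}$ |
| $3$ | $v^{1/3}$ | $v^{7/12}$ |
| $4$ | $v^{1/3}$ | $v^{15/16}$ |
| $\ge5$ | $v^{1/3}$ | infinite for generic $K$ |

We allow ellipsoids of any size. The last column is unchanged if they must lie in $\mathcal S$, as in [4].

The governing quantity is the largest area of $\partial K$ that one ellipsoid can follow to within distance $1/v$. An ellipsoid can match the second derivatives of $\partial K$ and some of the third. The three exponents in the last column belong to the resulting contact singularities, called $A_3$, $E_6$ and $S_{11}$ in [1]. The main difficulty is to bound this area uniformly over all ellipsoids, including those that collapse onto a hyperplane or a point.

Beyond the examples built from balls in [5], the criteria for finite variation that we know come from half-spaces, which are limits of ellipsoids. Barron's Fourier condition [2] forces $f\in C^1$, and the embedding of Mao, Siegel and Xu [13] requires $f\in H^{(d+1)/2}$. Neither applies to (2) in any dimension. For one-hidden-layer ReLU networks, a curved crease already forces infinite norm [8]; see also [15]. We know of no earlier estimates for the quantities in the table.

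The methods have several sources. Lemma 2.1 is Radon inversion, used for networks by Ito [11]. The rescaling argument of Section 3 follows Duistermaat [7] and Karpushkin [12], and we claim no novelty for the estimates at individual singularities. Gressman [10] gives related uniform estimates for cubic phases under linear perturbations.

Section 2 represents thin shells by ellipsoids. Sections 3 and 4 estimate sublevel sets, and Section 5 deduces a bound that is uniform over quadrics. The main theorem is in Section 6. Section 7 treats the slowest growth and ellipsoids contained in $\mathcal S$. Two quoted results are stated in the Appendix.

Throughout, $n=d-1$, points are written $(y,z)\in\mathbb R^n\times\mathbb R$, and $\ell$ denotes a linear form. We write $|U|$ for Lebesgue measure and $\|p\|$ for the Euclidean norm of the coefficients of a polynomial. "Quadratic polynomial" means degree at most two. Constants in $\lesssim$ may depend on $K$ and $d$, but not on $v$ or the small parameter $\delta$.

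## 2. Representation of a thin shell by ellipsoids

**Lemma 2.1.** Let $G$ range over a bounded subset of $C_c^\infty(\mathbb R^m)$. If $A:\mathbb R^d\to\mathbb R^{m-1}$ is affine and $P$ is a convex quadratic polynomial, then $G(Ax,P(x))$ has variation $O(1)$, independently of $A$, $P$ and $\mathcal S$.

**Proof.** By adding a dummy variable we may take $m$ odd. For a unit vector $\theta$ put

$$g_\theta(t)=(2\pi)^{-m}\int_{\mathbb R}\tau^{m-1}\widehat G(\tau\theta)e^{i\tau t}\,d\tau .$$

This is a multiple of a derivative of the Radon transform of $G$, so it lies in a bounded subset of $C_c^\infty(\mathbb R)$. Fourier inversion gives

$$G(X)=-\int_{\theta_m>0}\int_{\mathbb R}\mathbb 1_{\{\theta\cdot X\le b\}}\,g_\theta'(b)\,db\,d\theta. \tag{3}$$

If $X=(Ax,P(x))$ and $P$ is strictly convex, the sets in (3) are ellipsoids or null sets. In general, replace $P$ by $P+\epsilon|x|^2$ and let $\epsilon\to0$. □

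Given weights $w=(w_1,\dots,w_n)$, the monomial $y^\alpha$ has weight $w\cdot\alpha$. Write $|w|=\sum w_i$. For $d=2,3,4$ respectively, take

$$w=(\tfrac14),\qquad(\tfrac13,\tfrac14),\qquad(\tfrac38,\tfrac5{16},\tfrac14), \tag{4}$$

and set $\beta_d=|w|$. Thus $\beta_2=\frac14$, $\beta_3=\frac7{12}$ and $\beta_4=\frac{15}{16}$.

**Lemma 2.2.** For every real cubic form $C$ in $n\le3$ variables there is an $\ell$, with $\|\ell\|\lesssim\|C\|$, such that in suitable orthonormal coordinates every monomial of $C+\ell|y|^2$ has weight at least $1$ for (4).

**Proof.** Work modulo multiples of $|y|^2$. For $n=1$ we have $C\equiv0$. For $n=2$, after a rotation, $C\equiv a\operatorname{Re}(y_1+iy_2)^3\equiv4ay_1^3$.

For $n=3$, the Maxwell–Sylvester theorem [6, Ch. VII, §5] says that $C$ is congruent to a product of three real linear forms. So after a rotation $C\equiv y_1Q(y)$. Subtract a multiple of $|y|^2$ from $Q$ and rotate $(y_2,y_3)$ so that $Q(0,y_2,y_3)=ay_2^2$. Only $y_1y_2^2$, $y_1^2y_3$, $y_1^2y_2$ and $y_1^3$ remain.

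The forms with the stated property make up a closed cone, and each has a nonzero real critical point. A nonzero form $\ell|y|^2$ has none. Compactness now gives the bound on $\ell$. □

**Lemma 2.3.** Let $d\le4$, and let $\eta$ range over a bounded set of smooth functions supported in $[-2,2]$. For small $\delta$, we have $V(\eta(\rho/\delta))\lesssim\delta^{-\beta_d}$, independently of $\mathcal S$.

**Proof.** Put $h=\delta^{1/4}$. A smooth partition of unity at scale $h$ splits the function into $O(h^{-n})$ pieces, each supported within $O(h)$ of a point of $\partial K$. At that point choose affine coordinates, of bounded distortion, in which $\partial K$ is the graph

$$z=\psi(y)=|y|^2+C(y)+O(|y|^4). \tag{5}$$

Rotate $y$ as in Lemma 2.2, and put $C'=C+\ell|y|^2$ and

$$P=|y|^2-z-z\ell(y)+Mz^2. \tag{6}$$

For a large constant $M$ this polynomial is uniformly convex, and $P(y,\psi(y))=-C'(y)+O(|y|^4)$.

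Use a partition of unity in $y$ to split the piece into $O(h^n\delta^{-\beta_d})$ parts, supported over boxes with sides of order $\delta^{w_i}$. For the box with center $c=O(h)$, set

$$P_c=P+C'(y)-C'(y-c),\qquad u_i=\frac{y_i-c_i}{\delta^{w_i}},\qquad u_d=\frac zh,\qquad \zeta=\frac{P_c}{\delta}.$$

The polynomial $P_c-P$ is quadratic with coefficients $O(h)$, so $P_c$ is convex. By Lemma 2.2, the function

$$\pi(u)=\delta^{-1}P_c(y,\psi(y))=\delta^{-1}\big(-C'(y-c)+O(|y|^4)\big)$$

is bounded, with each of its derivatives, for bounded $u$.

Let $\sigma=P_c(y,z)-P_c(y,\psi(y))=\delta(\zeta-\pi(u))$. Since $\partial_zP_c(0)=-1$, the pair $(y,\sigma)$ is a coordinate system on a fixed neighborhood. There $\rho=\sigma a(y,\sigma)$, with $a$ smooth and bounded away from zero. Hence the part in question is

$$G(u,\zeta)=\chi(u)\,\eta\Big((\zeta-\pi(u))\,a\big(y,\delta(\zeta-\pi(u))\big)\Big), \tag{7}$$

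where $\chi$ is the product of the cutoffs and $G$ is extended by zero for large $|\zeta|$. These functions form a bounded subset of $C_c^\infty$. By Lemma 2.1, each of the $O(\delta^{-\beta_d})$ parts has variation $O(1)$. □

**Corollary 2.1.** If the conclusion of Lemma 2.3 holds for $K$ with an exponent $\beta\in(0,1)$, then $V(F_{K,v})\lesssim v^\beta$.

**Proof.** Take $\omega\in C_c^\infty(-1,1)$ with integral $1$ and vanishing moments of orders $1,\dots,4d+1$. Put $\omega_\delta(t)=\delta^{-1}\omega(t/\delta)$. Then $t_+*(\omega_{\delta/2}-\omega_\delta)=\delta\eta_0(t/\delta)$, where $\eta_0\in C_c^\infty(-1,1)$ has vanishing moments of all orders below $4d$. (These moments are used only in Section 7.) For a small fixed $\delta_0$,

$$F_{K,v}=(\phi_v*\omega_{\delta_0})(\rho)+\sum_{\delta=2^{-j}\delta_0}v\delta\Big[\eta_0\Big(\frac\rho\delta\Big)-\eta_0\Big(\frac{\rho-1/v}\delta\Big)\Big]. \tag{8}$$

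The first term is bounded in $C_c^\infty(\mathcal S)$, so its variation is $O(1)$. When $\delta\ge1/v$, the hypothesis applies to the whole summand. When $\delta<1/v$, apply it to the two terms separately, using $\rho(x)-1/v=\lambda\rho(x/\lambda)$ with $\lambda=1-1/v$. The total is at most a constant times $\sum\min(1,v\delta)\delta^{-beta}$ with exponent $\beta$, which is $O(v^\beta)$. □

## 3. Bounding the measure of sublevel sets

Call a real analytic function $f$ *$s$-stable* at a point if, for every small complex neighborhood $W$ of the point, there are a real neighborhood $U$ and a constant $A$ such that

$$|\{y\in U:|g(y)|\le\delta\}|\le A\delta^s\qquad(\delta>0)$$

for all holomorphic $g$ that are real at real points and sufficiently close to $f$ uniformly on $W$. We say *$s^-$-stable* if this holds for every exponent below $s$. These properties are independent of analytic coordinates. Unless stated otherwise, the point is the origin.

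If all Taylor monomials of $f$ have weight at least $1$ for some positive weights, the terms of weight $1$ form a *principal part* of $f$. Write $D_ry=(r^{w_i}y_i)_i$.

Suppose $f(t,u)$ has a critical zero at the origin and $\partial_t^2f(0)\ne0$. Its *reduced function* is $f(t_*(u),u)$, where $\partial_tf(t_*(u),u)=0$. It has the same Milnor number $\mu$ as $f$.

**Lemma 3.1.**

(a) A function that vanishes to order at most $k$ is $1/k$-stable.

(b) If a principal part of $f$, or its restriction to a subspace, is $s$-stable, then so is $f$.

(c) If the reduced function is $\gamma$-stable, with $\gamma<\frac12$, then $f$ is $(\frac12+\gamma)$-stable.

(d) Let $f$ be a polynomial in two variables, homogeneous of weight $1$, with $|w|<1$. If its real zeros off the origin are simple, it is $|w|$-stable. If they are at most double and $|w|\ge\frac12$, it is $\frac12^-$-stable.

(e) A function of two variables with $\mu\le11$ is $0.46$-stable.

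**Proof.** Part (a) follows from van der Corput's sublevel estimate [3]: if $|g^{(k)}|\ge1$ on an interval, then $|\{|g|\le\delta\}|\lesssim\delta^{1/k}$. Part (b) follows from the convergence of $r^{-1}f\circ D_r$ as $r\to0$, or from Fubini's theorem.

For (c), let $g$ be a function of one variable with $|g''|\asymp1$, critical point $t_*$ and critical value $m$. A bi-Lipschitz substitution turns it into $m\pm t^2$. Therefore

$$|\{|g|\le\delta\}|\lesssim\delta(|m|+\delta)^{-1/2},\qquad |\{|g|\le\delta|t-t_*|\}|\lesssim\delta. \tag{9}$$

For a perturbation of $f$, the critical value $m(u)$ is a perturbation of the reduced function. Integrating the first bound in $u$ gives $O(\delta^{1/2+\gamma})$.

For (d), suppose the zeros have multiplicity at most $k$. Summing over dyadic annuli bounds the sublevel measure of $f$ itself by $\sum_r r^{|w|}\min(1,\delta/r)^{1/k}$. Now apply Lemma A.1(i).

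For (e), suppose all monomials have weight at least $1$ for rational weights $w_i=m_i/N$ with $|w|<1$. The substitution $u_i=x_i^{m_i}$ multiplies the intersection number of the two partial derivatives by $m_1m_2$, and gives them orders at least $N-m_i$. Thus

$$\mu\ge\frac{(1-w_1)(1-w_2)}{w_1w_2}\ge\Big(\frac2{|w|}-1\Big)^2.$$

So $|w|\ge2/(1+\sqrt{11})>0.46$, and Lemma A.1 applies. □

By (a) and (c), a function is $1^-$-stable except possibly at critical zeros where its Hessian has rank at most one.

Call a cubic form a *cube* if it is the cube of a linear form, possibly zero. By (d), the following are $\frac12^-$-stable: binary cubics that are not cubes, nonzero binary quartics with no real root of multiplicity above two, and, with any nonzero coefficients,

$$u_1^3+u_2^4,\qquad u_1^3+u_1u_2^3,\qquad u_1^3+u_2^5,\qquad u_1^3+u_1^2u_2^2. \tag{10}$$

A non-cube in more variables is also $\frac12^-$-stable, since its real cube root fails to be linear on some plane.

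**Lemma 3.2.** Let $f$ be a polynomial homogeneous of weight $1$, and let $\mathcal P$ be the span of the monomials of weight less than $1$. Let $\mathcal G$ be the group of maps $y_i\mapsto y_i+a_i+\sum_{w_k<w_i}a_{ik}y_k$. Suppose that $f$ is $s'$-stable off the origin, and that every member of $f+\mathcal P$ outside the orbit $f\circ\mathcal G$ is $s'$-stable at the origin. Then $f$ is $s$-stable whenever $s<s'$ and $s\le|w|$.

**Proof.** Since $\mathcal G$ contains the translations, members of $f+\mathcal P$ outside the orbit are $s'$-stable everywhere. The orbit of a real algebraic group is an embedded submanifold, and this orbit is invariant under $g\mapsto g_r=r^{-1}g\circ D_r$. Choose a graded complement $\mathcal N\subset\mathcal P$ to its tangent space at $f$. The orbit meets $f+\mathcal N$ only at $f$. This holds near $f$ by transversality, and then globally because $g_r\to f$ as $r\to\infty$.

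Let $g$ be a small analytic perturbation of $f$. By the implicit function theorem, after composing with an element of $\mathcal G$ near the identity, we have $g=f+h+e$. Here $h\in\mathcal N$ is small, and $e$ is small and has only terms of weight at least $1$. For $r$ below a fixed $r_1$, the function $e_r$ is uniformly small on a complex neighborhood of the cube $Q=[-1,1]^n$.

Define $r_0$ by $\|h_{r_0}\|=1$, with $r_0=0$ if $h=0$. By compactness of the unit ball of $\mathcal N$, the sublevel sets of $g_r$ have measure $O(\delta^{s'})$ in $Q\setminus D_{1/2}Q$, uniformly for $r_0\le r\le r_1$. When $r=r_0>0$, the same holds in all of $Q$. Summing over dyadic $r$ gives

$$|\{y\in D_{r_1}Q:|g|\le\delta\}|\lesssim\sum_r r^{|w|}\min(1,\delta/r)^{s'}\lesssim\delta^s.\qquad\square$$

Call a cubic form *degenerate* if it is independent of one variable in some linear coordinates. Equivalently, its Hessian vanishes at a nonzero point. In orthonormal coordinates $y=(t,u)$, we expand a cubic form as

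$$C'=c_3(u)+t\,c_2(u)+t^2c_1(t,u).$$

For $a\neq0$, the reduced function of $at^2+C'+b|y|^4$ is

$$c_3+\Big(b|u|^4-\frac{c_2^2}{4a}\Big)+O(|u|^5). \tag{11}$$

When $n=3$ and $c_3$ is a nonzero cube, we rotate so that $c_3=\gamma u_1^3$. We then write $\alpha$, $\alpha'$, $\nu$ for the coefficients of $tu_2^2$, $tu_1u_2$, $t^2u_2$.

**Lemma 3.3.** Let $C'$ be a nondegenerate cubic form in $n\ge3$ variables.

(i) $C'$ is $1^-$-stable if no restriction of it to a hyperplane is a cube. It is also $1^-$-stable if $n=3$ and its Hessian has rank at least two at every nonzero real critical point.

(ii) If $n=3$ and $b\ne0$, then $C'+b|y|^4$ is $\frac{15}{16}$-stable.

**Proof.** (i) Use Lemma 3.2 with all weights $\frac13$. No nontrivial translate of $C'$ equals $C'$, so it suffices to show that $at^2+C'$ is $1^-$-stable for $a\ne0$. This follows from (11) unless $c_3$ is a cube. In that case the second hypothesis is in force.

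If $c_3=0$, then $c_2$ has rank two, since a vector in its kernel would be a critical point of $C'$ with Hessian of rank at most one. So the real roots of $c_2^2$ are at most double.

If $c_3=\gamma u_1^3\ne0$ and $\alpha\ne0$, then (11) has the first principal part in (10). If $\alpha=0$, the $u_2$-axis is critical, and the hypothesis gives $\alpha'\ne0$. For the weights $(\frac12,\frac13,\frac16)$ the principal part is $at^2+\alpha'tu_1u_2+\gamma u_1^3$. Its reduced function has the last form in (10).

(ii) By (i) we may assume that $C'$ has a nonzero real critical point with Hessian of rank one. In suitable linear coordinates $C'=y_3y_1^2+N(y_1,y_2)$. Nondegeneracy forces $N$ to contain $y_2^3$ or $y_1y_2^2$. Hence $C'+b|y|^4$ has one of the principal parts

$$f_1=y_3y_1^2+a'y_2^3+b'y_3^4,\qquad w=(\tfrac38,\tfrac13,\tfrac14),$$

$$f_2=y_3y_1^2+a'y_1y_2^2+b'y_3^4,\qquad w=(\tfrac38,\tfrac5{16},\tfrac14),$$

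with $a'b'\ne0$. Their only complex critical point is the origin, and their Milnor numbers $\prod(w_i^{-1}-1)$ are $10$ and $11$ [1].

Let $f$ be either one, and let $g\in f+\mathcal P$. Since $g_r\to f$ as $r\to\infty$, semicontinuity gives $\mu(g)\le11$. If $g$ has order at most two, it is $0.96$-stable by Lemma 3.1.

Otherwise $g=\widetilde C+b'y_3^4$ with $\widetilde C$ a cubic form. By (i), $g$ is $1^-$-stable unless $\widetilde C$ has a real critical point $e\ne0$ with Hessian of rank at most one. Such a point has $e_3\ne0$. Indeed, the cubic part of $f$ has no nonzero critical point in the plane $y_3=0$, so neither does that of $g_r$ for large $r$.

A shear in $\mathcal G$ moves $e$ to the $y_3$-axis. The terms of $\widetilde C$ containing $y_3$ are then $y_3(y_1+cy_2)^2$, and a second shear makes $c=0$. Now $g-f$ is a cubic form in $y_1,y_2$ with monomials of weight less than $1$. For $f=f_1$ it is zero. For $f=f_2$ it is a multiple of $y_2^3$, and if it is nonzero then $g$ has a principal part of type $f_1$.

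Lemma 3.2 with $s'=0.96$ shows that $f_1$ is $\frac{23}{24}$-stable. A second application, with $s'=\frac{23}{24}$, shows that $f_2$ is $\frac{15}{16}$-stable. □

## 4. A model for contact with quadrics

Let $n\ge2$. Call a cubic form $C$ *admissible* if every form $C+\ell|y|^2$ has the following properties:

- it is nonzero;
- if $n\ge3$, it is nondegenerate;
- if $n\ge4$, none of its restrictions to hyperplanes is a cube.

Admissible forms are dense. The first condition excludes a proper subspace. The second excludes a semialgebraic set of dimension at most $2n-1+\binom{n+1}3<\binom{n+2}3$. For each hyperplane, the third excludes a set of codimension at least $\binom{n+1}3-2(n-1)$. This exceeds the dimension $n-1$ of the family of hyperplanes exactly when $n\ge4$.

In this section and the next, fix an admissible $C$. Let $s=\frac7{12}$ if $n=2$, let $s=\frac{15}{16}$ if $n=3$, and fix any $s\in(\frac12,1)$ if $n\ge4$. Put

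$$\mathcal A=\operatorname{span}\{1,y_1,\dots,y_n,|y|^2\},\qquad \mathcal L=\{q+\kappa C+\ell|y|^2+b|y|^4:\deg q\le2\}.$$

Both spaces are translation invariant, and translation changes neither $\kappa$ nor $b$.

**Lemma 4.1.** Let $H\in\mathcal A$ have a simple zero at $y_0$, and let $R\in\mathcal L\setminus H\mathcal A$. If $n\le3$, assume that $\kappa(R)=0$ or $\deg H=2$. Then $R$, restricted to $\{H=0\}$, is $(s-\frac12)$-stable at $y_0$.

**Proof.** Normalize so that $y_0=0$ and $H=t+\sigma|y|^2$.

Let $n=2$. If $R=HQ$, comparison of the terms of highest degree gives $Q\in\mathcal A$. So $H$ does not divide $R$. By Bézout's theorem the restriction has order at most $8$, which suffices.

Let $n\ge3$. Subtract a member of $H\mathcal A$ to remove the monomials $t$ and $ty_i$ from $R$, and to make $b=0$ if $\sigma\ne0$. Any remaining terms of degree at most two depend only on $u$, and make the restriction $\frac12$-stable. So suppose $R=C'+b|y|^4$, where $C'=\kappa C+\ell|y|^2$. The restriction is

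$$c_3+|u|^2(b|u|^2-\sigma c_2)+O(|u|^5).$$

We may assume that $c_3$ is a cube. If $\kappa=0$, this forces $C'=\alpha t|y|^2$. The leading term is then $(b-\sigma\alpha)|u|^4$, which is nonzero because $R\ne\alpha H|y|^2$. Restricting it to a plane gives $\frac12^-$-stability.

If $\kappa\ne0$, then $n=3$, $\sigma\ne0$, $b=0$, and $C'$ is nondegenerate. When $c_3=0$ we have $c_2\ne0$, and the real roots of $|u|^2c_2$ are at most double. When $c_3=\gamma u_1^3\ne0$ and $\alpha\ne0$, we obtain the first form in (10).

There remains the case $\alpha=0$. Here $(\alpha',\nu)\ne0$, since $C'$ must depend on $u_2$. Use $(H,u_1,u_2)$ as coordinates, with weights $(\frac12,\frac13,\frac29)$ if $\alpha'\ne0$ and $(\frac12,\frac13,\frac15)$ otherwise. Then $t=-\sigma u_2^2$ up to higher weight, and the principal part of $C'$ is respectively

$$\gamma u_1^3-\sigma\alpha'u_1u_2^3\qquad\text{or}\qquad\gamma u_1^3+\sigma^2\nu u_2^5. \tag{12}$$

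Both occur in (10). □

**Lemma 4.2.** Let $p\in\mathcal L$ not be of the form $\pm H^2$ with $H\in\mathcal A$. If $n\le3$, assume that $\kappa=0$ or $b\ne0$. Then $p$ is $s$-stable at every point.

**Proof.** It suffices to consider the origin and $p=at^2+C'+b|y|^4$, where $C'=\kappa C+\ell|y|^2$.

*Suppose $n=2$.* Then $p$ has no repeated factor. Indeed, if $b\ne0$, a repeated factor, together with its conjugate if it is linear, would give $p=bH^2$. If $b=0$, then $\kappa=0$, and the top part $\ell|y|^2$ is nonzero and square-free.

If $a\ne0$, Bézout's theorem gives $\mu\le9$. The reduced function has order at most $10$, so $p$ is $\frac35$-stable. If $a=0$ and $C'$ is square-free, Lemma 3.1(d) gives the exponent $\frac23$. Otherwise $\kappa\ne0$, so $b\ne0$. In suitable coordinates the principal part is $y_1^2y_2+b'y_2^4$ or $y_1^3+b'y_2^4$, with exponent $\frac58$ or $\frac7{12}$.

*Suppose $n\ge3$ and $a=0$.* For $\kappa\ne0$ apply Lemma 3.3. For $\kappa=0$ we have $\ell\ne0$. Restrict to a three-dimensional subspace on which $\ell$ is nonzero, and apply Lemma 3.3(i).

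*Suppose $n\ge3$ and $a\ne0$.* By (11) we may assume that $c_3$ is a cube. If $\kappa=0$, then $C'=\alpha t|y|^2$, and $4ab\ne\alpha^2$ because $\pm p$ is not a square. So (11) starts with a nonzero multiple of $|u|^4$.

If $\kappa\ne0$, then $n=3$ and $b\ne0$. When $c_3=0$, admissibility prevents $c_2$ from being a multiple of $|u|^2$. Hence $4ab|u|^4-c_2^2$ is either definite or a product of two nonzero quadratic forms with no common real root. Its real roots are at most double.

When $c_3=\gamma u_1^3\ne0$ and $4ab\ne\alpha^2$, we obtain the first form in (10). Finally, if $4ab=\alpha^2$, put $\sigma=\alpha/(2a)\ne0$ and $H=t+\sigma|y|^2$. Then

$$p=aH^2+(C'-\alpha t|y|^2).$$

The form in parentheses is nondegenerate and has no $tu_2^2$ term. Thus $p$ has a principal part equal to $aH^2$ plus one of the forms (12), and is $1^-$-stable. □

## 5. A uniform bound for quadrics

Let $\psi=|y|^2+\epsilon g(y)$, where $\epsilon>0$ is small and $g$ is a polynomial of bounded degree close to $C$. For a quadratic polynomial $P(y,z)$, put $p(y)=P(y,\psi(y))$ and

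$$Z(P,\delta)=\{y:P(y,\psi(y)+\tau)=0\text{ for some }|\tau|\le\epsilon\delta\}.$$

Let $B=\{|y|\le\frac12\}$. Write

$$P=P^0+\kappa\,\epsilon^{-1}(z-|y|^2),$$

where $P^0$ does not contain the monomial $z$. Then $p=P^0(y,\psi)+\kappa g$. As $(\epsilon,g)\to(0,C)$, the linear map $(P^0,\kappa)\mapsto p$ converges to an isomorphism onto $\mathcal L$. Hence $\|P^0\|+|\kappa|\asymp\|p\|$. This has two consequences.

First, for bounded $y$ and $\delta\le1$,

$$|P(y,\psi(y)+\tau)-p(y)|\lesssim\delta\|p\|\qquad(|\tau|\le\epsilon\delta). \tag{13}$$

Second, suppose $P(y,1)P(y',1)\ge0$ for some $|y|\le\frac34$ and $2\le|y'|\le3$. Since $z-|y|^2$ has opposite signs at these points,

$$|\kappa|\lesssim\epsilon\|p\|. \tag{14}$$

The setting is preserved by rescaling. Given $|c|\le1$, choose $T=I+O(\epsilon)$ so that the quadratic Taylor term of $\psi(c+Ty)$ is $|y|^2$. For $r\le1$, substitute $c+rTy$ for $y$, subtract the tangent plane from $z$, and divide $z$ by $r^2$. This affine change replaces

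$$(\epsilon,g,\delta)\quad\text{by}\quad(r\epsilon,\tilde g,\delta/r^3), \tag{15}$$

where $\tilde g\to C$ as $(\epsilon,g)\to(0,C)$, uniformly in $c$ and $r$.

**Lemma 5.1.** Suppose $(\epsilon_j,g_j)\to(0,C)$, and let $P_j$ satisfy $p_j\to p\ne0$. Let $X$ be a compact set containing no $y_0$ for which $p$ is a multiple of $|y-y_0|^4$. If $n\le3$, assume either that $\deg p=4$, or that $X\subset B$ and $P_j\ge0$ on $\{z=1\}$. Then $|Z(P_j,\delta)\cap X|\lesssim\delta^s$, uniformly in $\delta$ and large $j$.

**Proof.** We may pass to subsequences and work near one point $y_0\in X$. We have $p\in\mathcal L$, and under the positivity assumption (14) gives $\kappa(p)=0$. Thus (13) and Lemma 4.2 settle the matter unless $p=\pm H^2$. Changing signs, assume $p=H^2$ and $H(y_0)=0$. The hypothesis on $X$ makes this zero simple.

Choose an affine function $L_j(y,z)$ that minimizes $\|p_j-H_j^2\|$, where $H_j=L_j(y,\psi_j(y))$. With a suitable sign, $H_j\to H$. Write

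$$P_j=L_j^2+\lambda_jQ_j,\qquad R_j=Q_j(y,\psi_j(y)),\qquad\|R_j\|=1,\qquad 0\le\lambda_j\to0.$$

If $\lambda_j=0$, the measure is $O(\delta)$. Otherwise minimality makes $R_j$ orthogonal to $H_jL(y,\psi_j)$ for every affine $L$. Along a subsequence, therefore, $R_j\to R\in\mathcal L\setminus H\mathcal A$.

If $n\le3$ and $\deg H=1$, the positivity assumption applies. Then $Q_j$ does not change sign on $\{L_j=0,\ z=1\}$. These affine subspaces converge to $\{H=0\}\times\{1\}$, which contains $(y_0,1)$. So (14), applied to $Q_j$, gives $\kappa(R)=0$. In all cases Lemma 4.1 applies to $R$.

Use $t=H_j(y)$ and fixed complementary linear coordinates $u$ near $y_0$. By (13), a point of $Z(P_j,\delta)$ satisfies $(t+O(\delta))^2+\lambda_j(R_j+O(\delta))=0$. The function $p_j=t^2+\lambda_jR_j$ has a critical point $t_*(u)=O(\lambda_j)$ in $t$. Hence on $Z(P_j,\delta)$,

$$|p_j|\lesssim\delta|t-t_*|+\delta^2+\delta\lambda_j.$$

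The critical value is $\lambda_jm_j(u)$, where $m_j\to R|_{H=0}$ on a complex neighborhood. By (9), each slice of $Z(P_j,\delta)$ has length at most a constant times

$$\delta+\delta(|m_j(u)|+\delta)^{-1/2}.$$

Integrating in $u$ and using Lemma 4.1 gives $O(\delta^s)$. □

**Lemma 5.2.** Let $(\epsilon,g)$ be sufficiently close to $(0,C)$. Let $P\ne0$, and if $n\le3$ assume $P\ge0$ on $\{z=1\}$. Then, uniformly,

$$|Z(P,\delta)\cap B|\lesssim\delta^s. \tag{16}$$

If $n\ge4$, every ball $B'\subset B$ of radius $r\le\frac13$ also satisfies

$$|Z(P,\delta)\cap B'|\lesssim r\delta^s. \tag{17}$$

**Proof.** If (16) fails, take a sequence of examples with $(\epsilon_j,g_j)\to(0,C)$, unbounded constants and $p_j\to p\ne0$. By Lemma 5.1 we may assume $p=b|y-y_0|^4$ with $y_0\in B$.

The Laplacian $\Delta p_j$ has a critical point $c_j\to y_0$. Rescale about $c_j$ as in (15), and put

$$p_{j,r}(y)=r^{-4}p_j(c_j+rT_jy).$$

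Let $a_{j,k}$ be the norm of the homogeneous part of degree $k$ of $p_{j,1}$, and set $r_j=\max_{k\le3}a_{j,k}^{1/(4-k)}$. Then $r_j\to0$.

For $r_j\le r\le1$, the polynomials $p_{j,r}$ are bounded. Any limit $\tilde p$ of them as $j\to\infty$ has quartic part $b|y|^4$. Since $T_j\to I$, it also satisfies $\nabla\Delta\tilde p(0)=0$. So it is not a multiple of $|y-y_1|^4$ with $y_1\ne0$. If $r=r_j>0$, it has a nonzero term of lower degree, so it is not $b|y|^4$ either.

Lemma 5.1 therefore gives, for large $j$, a uniform bound on $1\le|y|\le2$ at every scale $r\in[r_j,1]$. It also gives one on $|y|\le2$ at the scale $r_j$, if $r_j>0$. Undoing the rescaling and summing over dyadic $r$,

$$|Z(P_j,\delta)\cap B|\lesssim\sum_r r^n(\delta/r^3)^s\lesssim\delta^s,$$

because $n>3s$. This contradiction proves (16).

For $n\ge4$ there is no condition on $P$. Applying (16) after the rescaling (15) gives the bound $r^{n-3s}\delta^s\le r\delta^s$. □

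## 6. Variation bounds for ramp functions

**Lemma 6.1.** Let $\Psi(y,t)$ be a smooth chart with $\Psi(y,0)\in\partial K$ and $\partial_t(\rho\circ\Psi)>0$, for $y$ in a closed ball $U$. Suppose that, uniformly over ellipsoids $E$, the set of $y\in U$ for which $\Psi(\{y\}\times[-\delta,\delta])$ meets $\partial E$ has measure $O(\delta^s)$. Then $V(F_{K,v})\gtrsim v^s$.

**Proof.** Since $V(F_{K,v})\ge1$, we may take $v$ large. Let $\delta=A/v$ with $A$ a large constant, and put

$$\Lambda f=\frac2\delta\int_U\int_{\delta/2}^{\delta}\big[f(\Psi(y,t))-f(\Psi(y,-t))\big]\,dt\,dy.$$

Then $\Lambda F_{K,v}=|U|$ and $|\Lambda\mathbb 1_E|\lesssim\delta^s$. Apply (1). □

**Theorem 6.1.**

(i) Let $d=2,3,4$, and let $\beta_d=\frac14,\frac7{12},\frac{15}{16}$ respectively. Every $K\in\mathcal K$ satisfies $V(F_{K,v})\lesssim v^{\beta_d}$, and some $K\in\mathcal K$ satisfies $V(F_{K,v})\asymp v^{\beta_d}$.

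(ii) Let $d\ge5$. For all $K$ in a dense $G_\delta$ subset of $\mathcal K$, we have $V(F_{K,v})=\infty$ for every $v\ge2$. This remains true for variation with respect to all sets $\{P\le0\}$ with $P$ quadratic.

**Proof.** (i) The upper bounds follow from Lemma 2.3 and Corollary 2.1.

For $d=2$, take any $K$ with a boundary point whose osculating conic is a hyperbola. No nonzero convex quadratic polynomial vanishes to order five along $\partial K$ at that point. By compactness, there is a fixed arc on which each such polynomial of norm one has some derivative of order at most four bounded below. Van der Corput's estimate and Lemma 6.1 give $V(F_{K,v})\gtrsim v^{1/4}$.

For $d=3,4$, take $\psi=|y|^2+\epsilon C$ as in Lemma 5.2. Put

$$\Pi(y,z)=\frac{(y,z)}{1-z},\qquad\Psi(y,t)=\Pi(y,\psi(y)+t).$$

The hypersurface $\Psi(y,0)$ has positive curvature at the origin. A small piece of it can be joined by a cutoff to an ellipsoid with the same second derivatives there. So, up to a similarity, it is part of $\partial K$ for some $K\in\mathcal K$.

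Let $E=\{\widetilde P\le0\}$ be an ellipsoid. Then $P=(1-z)^2\,\widetilde P\circ\Pi$ is a quadratic polynomial. On $z=1$ it equals the quadratic part of $\widetilde P$ evaluated at $(y,1)$, so it is positive there. Now (16) and Lemma 6.1 give the lower bound.

(ii) We use all quadrics. By lower semicontinuity, the set

$$\mathcal K_N=\{K:V(F_{K,v})\le N\text{ for some }v\in[2,N]\}$$

is closed. The space $\mathcal K$ is an open subset of a Fréchet space. By Baire's theorem it suffices, given $K$ and $k\ge3$, to find bodies outside $\mathcal K_N$ that are arbitrarily $C^k$-close to $K$.

Put $s=1-1/(4k+4)$. After a $C^k$-small change, $\partial K$ is locally the graph (5) of a polynomial with admissible cubic part. Rescaling by $(y,z)\mapsto(\epsilon y,\epsilon^2z)$ gives a graph $\psi$ to which (16) and (17) apply. Fix this $\epsilon$.

Let $r=\delta^{1/(k+1)}$. Choose disjoint balls $B_i\subset B$ of radius $r$, with their number of order $r^{-n}$. Let $\chi_i$ be a standard bump supported in $B_i$ and equal to $1$ on the concentric ball $B_i'$ of half the radius. For signs $\xi_i=\pm1$, define $K_\xi$ by replacing $\psi$ with

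$$\psi+\delta\sum_i\xi_i\chi_i .$$

The change has $C^k$ norm $O(r)$. Define

$$\Lambda_i^\pm f=\int_{B_i'}\int_{-1}^1f\big(y,\psi(y)+\delta(t\pm1)\big)(3t^2-1)\,dt\,dy,\qquad\Lambda_\xi=\sum_i\xi_i(\Lambda_i^+-\Lambda_i^-).$$

At the points sampled by $\Lambda_i^\pm$,

$$F_{K_\xi,v}=v\,a(y)\,\delta\,(t\pm1-\xi_i)_++O(\delta^2),\qquad a(y)\asymp1.$$

The kernel $3t^2-1$ annihilates affine functions and has integral $\frac14$ against $t_+$. Hence

$$\Lambda_\xi F_{K_\xi,v}\gtrsim\delta \tag{18}$$

for every $\xi$ and every $v\in[2,N]$.

For a fixed $P$, we have $\Lambda_\xi\mathbb 1_{\{P\le0\}}=\sum\xi_im_i$ with $|m_i|\lesssim|Z(P,2\delta/\epsilon)\cap B_i|$. By (16) and (17),

$$\sum m_i^2\lesssim r\delta^{2s}=\delta^2r^{1/2}.$$

The unit sphere of quadratic polynomials has a $\delta^6$-net with $\delta^{-O(1)}$ members. Replacing $P$ by the nearest member changes $\{P\le0\}$ by a set of measure $O(\delta^3)$ in $\mathcal S$. This changes $\Lambda_\xi\mathbb 1_{\{P\le0\}}$ by $O(\delta^2)$. Hoeffding's inequality for random signs, with a union bound over the net, now gives a choice of $\xi$ such that

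$$\sup_P|\Lambda_\xi\mathbb 1_{\{P\le0\}}|\lesssim\delta\,r^{1/4}\sqrt{\log(1/\delta)}.$$

By (1) and (18), $V(F_{K_\xi,v})\gtrsim r^{-1/4}/\sqrt{\log(1/\delta)}$. This tends to infinity as $\delta\to0$. □

## 7. Other variation results

**Theorem 7.1.** Let $K\in\mathcal K$ not be an ellipsoid.

(i) If $d=2$, then $V(F_{K,v})\asymp v^{1/4}$ when some osculating conic of $\partial K$ is a hyperbola, and $V(F_{K,v})\asymp v^{1/5}$ otherwise.

(ii) If $d\ge3$, then $V(F_{K,v})\gtrsim v^{1/3}$. This order is attained by the dilates of $\{|x|^2+x_d^4\le1\}$.

The second case of (i) includes all sufficiently small smooth perturbations of a disc that are not ellipses.

**Proof.** We use two classical facts [14]. A positively curved plane arc on which a nonzero quadratic polynomial vanishes to order six at each point has constant affine curvature, and so is a conic. For $d\ge3$, the Maschke–Pick–Berwald theorem says that $\partial K$ is a quadric if the form $C$ in (5) is divisible by $|y|^2$ at every point.

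(i) The hyperbolic case was proved in Theorem 6.1. In the other case, there is a point at which every nonzero quadratic polynomial has order at most five along $\partial K$. The same compactness argument gives the lower bound $v^{1/5}$.

For the upper bound, repeat Lemma 2.3 with $h=\delta^{1/5}$ and no second subdivision. Take $P=y^2-z+ayz+Mz^2$ to be the osculating conic. It is convex by hypothesis, and $P(y,\psi(y))=O(|y|^5)$. Corollary 2.1 finishes the proof.

(ii) Choose a point where $C$ is not divisible by $|y|^2$. There $p=P(y,\psi(y))$ has order at most three unless $P$ is a multiple of $z^2$. For $P$ of norm one and bounded away from $\pm z^2$, compactness gives sublevel measure $O(\delta^{1/3})$ on a fixed neighborhood.

For $P$ near $\pm z^2$, the function $\pm\Delta p$ is uniformly convex near the origin. Let $c$ be its critical point, so that $|\nabla\Delta p|\gtrsim|y-c|$. The annulus $|y-c|\asymp r$ is covered by $O(1)$ balls, on each of which some third directional derivative has size $\gtrsim r$. It contributes $O(r^{n-1}(\delta/r)^{1/3})$ to the sublevel set. These bounds are summable over dyadic $r$, and Lemma 6.1 applies.

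For the example, put $\sigma=|x|^2+x_d^4-1$. Near $\partial K$ we have $\rho=\sigma a(x_d,\sigma)$ with $a$ smooth and nonzero. Cut the shell into $O(\delta^{-1/3})$ slabs of width $\delta^{1/3}$ in $x_d$. On the slab centered at $c$, obtain $P_c$ from $\sigma$ by replacing $x_d^4$ with its quadratic Taylor polynomial at $c$. This polynomial is convex, and the part has the form (7) with the single variable $u=(x_d-c)/\delta^{1/3}$. Apply Lemma 2.1 and Corollary 2.1. □

Our last result shows that, for $d\le4$, the functions (2) satisfy the hypothesis of [4] with its restriction on the size of the ellipsoids.

**Theorem 7.2.** Theorem 6.1 also holds for variation with respect to the ellipsoids contained in $\mathcal S$.

**Proof.** Only the upper bounds need proof. Let $f$ be supported in a fixed compact subset of $\mathcal S$. Cutting off the radial fundamental solution of $\Delta^d$ gives $f=k_1*\Delta^df+k_2*f$, where $k_1,k_2$ are radial $C^1$ functions with small support. Each is a superposition of small balls. So the restricted variation of $f$ is $O(\|f\|_{C^{2d}})$. This handles the first term in (8).

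Now take $M$ in (6) so large that $\{P\le0\}$ lies in a fixed compact subset of $\mathcal S$. Apply (3) to a part (7). The terms with $\theta_m\ge\delta^{1/2}$ involve ellipsoids whose defining polynomials differ from $P$ by $O(\delta^{1/2-3/8})$. These also lie in a fixed compact subset of $\mathcal S$.

The other terms therefore add up to a function $f$ supported in such a subset. It is the part of the Fourier integral of $G$ over a cone $|\tau|\lesssim\delta^{1/2}|\xi|$, where $(\xi,\tau)$ is dual to $(u,\zeta)$. It remains to bound $\|f\|_{C^{2d}}$.

The profiles $\eta$ arising in (8) have vanishing moments of orders below $J=4d$. Substitute $t=\rho/\delta$ for $\zeta$. Since $\partial_t^i\zeta=O(\delta^{i-1})$ for $i\ge1$, the $J$th derivative of $\zeta^j\partial_t\zeta$ is $O(\delta^{J-j})$. Hence

$$\int\zeta^jG\,d\zeta=O(\delta^{J-j})\qquad(j<J),$$

together with all derivatives in $u$. Taylor expansion in $\tau$ gives

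$$|\widehat G(\xi,\tau)|\lesssim(|\tau|+\delta)^{4d}(1+|\xi|)^{-N}$$

for every $N$. On the cone this gains a factor $\delta^{2d}$. Each derivative in $x$ costs at most a constant times $\delta^{-1}(1+|\xi|)$. So $\|f\|_{C^{2d}}=O(1)$, and each part again has variation $O(1)$. □

## Appendix

The following results in two variables are used in Lemma 3.1. Part (i) is the sublevel form of Karpushkin's theorem [12]; see also [9,16]. Part (ii) is Varchenko's theorem [17] in the form proved by Phong, Stein and Sturm [16].

**Lemma A.1.** Let $f\not\equiv0$ be real analytic near the origin of $\mathbb R^2$, with $f(0)=0$, and let $0<s<1$.

(i) If $|\{y\in U:|f(y)|\le\delta\}|=O(\delta^s)$ on some neighborhood $U$ of the origin, then $f$ is $s$-stable.

(ii) The hypothesis of (i) holds if $s<\inf(w_1+w_2)$. The infimum is over all real analytic local coordinates, and all positive rational weights for which every Taylor monomial of $f$ has weight at least $1$.
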